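\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bR{{\mathbf R}}
\def\bZ{{\mathbf Z}}
\def\bE{{\mathbf E}}
\def\cX{{\cal X}}
\def\cM{{\cal M}}
\def\cF{{\cal F}}
\def\cT{{\cal T}}
\def\cN{{\cal N}}
\def\e{{\rm e}}
\def\up{\hbox{\tt right}}
\def\dw{\hbox{\tt left}}
\def\qed{\hfill$\Box$}

\title{A Short Proof of Near-Optimal Recovery of $N$-Convex Functions on Unions of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Juditsky and Nemirovski on near-optimal recovery of an $N$-convex function of a signal which lies in a finite union of convex compact sets and is observed through a good observation scheme. We show that ordinary bisection, with one test per step and no stopping rules, has all the guarantees of that theorem, with the same sample size and control parameters. It also attains any accuracy $\rho>\bar\rho$, where $\bar\rho$ is the benchmark accuracy, in place of $\rho>2\bar\rho$. The tests are justified by the Cauchy inequality and a concavity argument, with no appeal to saddle points. The same lemmas yield the theorem for the original two-test procedure.
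\end{abstract}

\section{Introduction}
A basic instance of the problem is this. We observe
\[
\omega_t=Ax+\sigma\xi_t,\quad 1\le t\le K,
\]
where the $\xi_t\sim\cN(0,I_m)$ are independent and the unknown signal $x$ lies in a union of $I$ given convex compact sets. The quantity of interest is $f(x)$, where $f$ is {\sl $N$-convex}: each of its sublevel and superlevel sets is a union of at most $N$ convex compact sets. Gaussian observations may be replaced with Poisson or discrete ones, or with any {\sl good observation scheme} (o.s.) of \cite{GJN}.

For linear $f$, near-optimal estimates were found in \cite{Don,JN09} on convex sets, and in \cite{CL} on unions of convex sets in the Gaussian case. Estimating a functional by a binary search driven by tests is due to Donoho and Liu \cite{DL}; see \cite{RS} for a variant, and \cite{PW} for a duality approach to linear functionals. The $N$-convex case was settled by Juditsky and Nemirovski \cite[Proposition 4.2]{JN}, see also \cite{book}. Their theorem says that if some estimate has accuracy $\bar\rho$ with confidence $1-\epsilon$, then a Bisection estimate computed by convex optimization has any accuracy $\rho>2\bar\rho$ with the same confidence, at the price of a logarithmic factor in the sample size. This theorem is our subject; we do not revisit the separate estimate for linear $f$ in \cite[Section 3]{JN}.

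The proof in \cite{JN} imports from \cite{GJN} a saddle point theorem on pairwise tests and a Perron--Frobenius rule for combining them. It then analyzes a search with two tests per step, feasibility checks and early termination, by coupling it, case by case, with an ideal search. We simplify both parts.
\begin{itemize}
\item {\sl The search.} We test $f(x)\le c$ against $f(x)\ge v(c)$, choosing $v(\cdot)$ to be {\sl monotone}. By monotonicity, at most two tests on each level of the search tree can do harm. There is then no need to control the trajectory, and the second test, the stopping rules, the feasibility cases and the eigenvectors all become unnecessary.
\item {\sl The tests.} We prove the required risk bound of \cite{GJN} in a few lines, by looking at a concave function at three points of a segment. No minimax theorem is used.
\end{itemize}
The remaining ingredients are borrowed. Tests based on the closest pair in Hellinger distance and the two-point bound go back to Le Cam \cite{LC} and Birg\'e \cite{Bir}. The rule ``some $i$ beats every $j$'' for testing unions is from \cite{GJN}. The idea of taking the union bound over $2L$ tests determined by the signal alone is from \cite{JN}.

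Section \ref{s:pre} deals with good o.s.'s. Section \ref{s:rec} presents the estimate and the main result, followed by the statement for the original procedure. All proofs are in the Appendix.

\section{Preliminaries: good observation schemes}\label{s:pre}
\subsection{Definitions}
A {\sl good o.s.} consists of
\begin{itemize}
\item a Polish space $\Omega$ with a $\sigma$-finite Borel measure $P$ of full support;
\item probability densities $p_\mu(\omega)$ w.r.t.\ $P$, positive and continuous in $(\mu,\omega)$, where $\mu$ ranges over a convex relatively open set $\cM\subset\bR^M$;
\item a finite-dimensional linear space $\cF$ of continuous functions on $\Omega$, containing the constants and all $\ln(p_\mu/p_\nu)$, such that $\ln\bE_\mu[\e^{\phi}]$ is finite and concave in $\mu$ for every $\phi\in\cF$.
\end{itemize}
Here $\bE_\mu$ is the expectation over one or several independent observations with density $p_\mu$.

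Let $H(\mu,\nu)=\int\sqrt{p_\mu p_\nu}\,dP\in(0,1]$ be the Hellinger affinity. For $K$ independent observations the affinity is $H(\mu,\nu)^K$. For any two densities and any positive Borel function $w$, the Cauchy inequality gives
\begin{equation}\label{cs}
H(\mu,\nu)^2\le\bE_\mu[w]\,\bE_\nu[1/w],
\end{equation}
and when $w=\sqrt{p_\nu/p_\mu}$, both factors on the right equal $H(\mu,\nu)$. Thus
\[
2\ln H(\mu,\nu)=\min_{\phi\in\cF}\left\{\ln\bE_\mu[\e^\phi]+\ln\bE_\nu[\e^{-\phi}]\right\}
\]
is finite and concave on $\cM\times\cM$, hence continuous. Maximizing it over a nonempty convex compact set is therefore a solvable convex problem.

\subsection{Detectors for two convex hypotheses}
\begin{lemma}\label{l:det}
Let $M_1,M_2\subset\cM$ be nonempty convex compact sets, and let $(\mu,\nu)$ maximize $H$ on $M_1\times M_2$. Put $\eta=H(\mu,\nu)$ and $S=\frac12\sum_{t=1}^K\ln\big(p_\mu(\omega_t)/p_\nu(\omega_t)\big)$. Then
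\[
\bE_\lambda[\e^{-S}]\le\eta^K\quad\forall\lambda\in M_1,\qquad\qquad
\bE_\lambda[\e^{S}]\le\eta^K\quad\forall\lambda\in M_2.
\]
\end{lemma}
The statement is due to \cite[Theorem 2.1]{GJN}. The proof in Section \ref{p:det} is a derivative-free form of the first-order optimality argument known for convex sets of densities, cf.\ \cite{Bir} and \cite[Section 2.3.2]{GJN}.

\section{Recovering $N$-convex functions}\label{s:rec}
\subsection{The problem}\label{s:set}
As in \cite{JN}, the data are
\begin{enumerate}
\item a good o.s.;
\item a convex compact set $\cX\subset\bR^n$ and convex compact sets $X_1,\dots,X_I\subset\cX$ with union $X$;
\item an affine map $A:\cX\to\cM$;
\item a continuous $N$-convex function $f:\cX\to\bR$, so that for every real $a$ each of the sets $\{f\le a\}$, $\{f\ge a\}$ is given as a union of at most $N$ closed convex sets;
\item reals $a_0<b_0$ with $f(X)\subset\Delta_0:=[a_0,b_0]$.
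\end{enumerate}
We observe independent $\omega_1,\dots,\omega_K\sim p_{A(x)}$, with $x\in X$ unknown. An estimate $\widehat f$ is {\sl $(\rho,\epsilon)$-reliable} if for each $x\in X$ the event $|\widehat f-f(x)|>\rho$ has probability at most $\epsilon$. When aiming at accuracy $\rho$ we assume $b_0-a_0>2\rho$, since otherwise the midpoint of $\Delta_0$ already has this accuracy.

Fix $\epsilon\in(0,1/2)$. The control parameters are a positive integer $L$, a real $\varkappa>0$, and
\[
\delta=\frac{\epsilon}{2L}.
\]
Near-optimality is expressed through the following condition on $\bar\rho>0$ and $K$.
\begin{quote}
{\bf (C)} {\sl There is a $(\bar\rho,\epsilon)$-reliable estimate using $\bar K$ observations, and}
\[
K\ge\frac{2\ln(2LNI/\epsilon)}{\ln\big([4\epsilon(1-\epsilon)]^{-1}\big)}\,\bar K .
\]
\end{quote}

\subsection{Testing level sets}\label{s:test}
A {\sl test on a segment $[a,b]$} maps the observations to one of the answers \dw, \up. It {\sl errs} if it answers \up\ while $f(x)\le a$, or \dw\ while $f(x)\ge b$. Call $[a,b]$ {\sl separating} if
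\begin{equation}\label{sep}
H(A(y),A(z))^K\le\frac{\delta}{NI}\quad\hbox{for all $y,z\in X$ with $f(y)\le a$, $f(z)\ge b$}.
\end{equation}
Note that a segment containing a separating segment is itself separating.

Intersecting $X_1,\dots,X_I$ with the convex pieces of the level sets, we write
\[
X\cap\{f\ge b\}=\bigcup_iZ_i,\qquad X\cap\{f\le a\}=\bigcup_jY_j,
\]
where each union has at most $NI$ terms (possibly none), all nonempty, convex and compact. Let $\eta_{ij}$ and $S_{ij}$ be given by Lemma \ref{l:det} with $M_1=A(Z_i)$, $M_2=A(Y_j)$. Then (\ref{sep}) says that $\eta_{ij}^K\le\delta/(NI)$ for all $i,j$. Define the test $\cT_{[a,b]}$ to answer \up\ if there is an $i$ such that $S_{ij}\ge0$ for all $j$, and \dw\ otherwise.

\begin{lemma}\label{l:test}
{\rm (a)} If $[a,b]$ is separating, then for every $x\in X$ the test $\cT_{[a,b]}$ errs with probability at most $\delta$.

{\rm (b)} Under {\rm (C)}, every segment longer than $2\bar\rho$ is separating.
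\end{lemma}
The proof is in Section \ref{p:test}.

\subsection{Bisection estimate}
\subsubsection{Construction}\label{s:con}
For real $c$ put
\[
v(c)=\min\{v\in\varkappa\bZ:\ v\ge c,\ [c,v]\hbox{ is separating}\}.
\]
The minimum exists because (\ref{sep}) is vacuous when $b>b_0$. The function $v(\cdot)$ does not depend on the observations. It is {\sl nondecreasing}, since for $c\le c'$ the segment $[c,v(c')]$ contains $[c',v(c')]$.

The estimate is built as follows.
\begin{enumerate}
\item {\bf Initialization.} Set $[a,b]=\Delta_0$.
\item {\bf Step}, performed $L+1$ times on the same observations. Run $\cT_{[c,v(c)]}$ with $c=\frac12(a+b)$. Replace $[a,b]$ with $[c,b]$ if the answer is \up, and with $[a,c]$ if it is \dw.
\item {\bf Output} $\bar\Delta=[a,v(b)]$. The estimate of $f(x)$ is the midpoint of $\bar\Delta$.
\end{enumerate}
A run needs $v(\cdot)$ at no more than $L+2$ points. Each value is found by trying consecutive multiples of $\varkappa$, and each trial amounts to at most $(NI)^2$ convex problems.

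\subsubsection{Main result}
\begin{proposition}\label{main}
In the setting of Section \ref{s:set}, the above estimate has the following properties.

{\rm (i) [reliability]} For all $K$, $L$, $\varkappa$ and $x\in X$, we have $f(x)\in\bar\Delta$ with probability at least $1-\epsilon$.

{\rm (ii) [near-optimality]} Under {\rm (C)}, the length of $\bar\Delta$ always satisfies
\begin{equation}\label{len}
|\bar\Delta|\le2\bar\rho+\varkappa+2^{-L-1}(b_0-a_0).
\end{equation}
In particular, the estimate is $(\rho,\epsilon)$-reliable if {\rm (C)} holds and
\begin{equation}\label{par}
\rho>2\bar\rho,\qquad\varkappa=\rho-2\bar\rho,\qquad L=\left\lceil\log_2\frac{b_0-a_0}{2\rho}\right\rceil .
\end{equation}
\end{proposition}
The proof is in Section \ref{p:main}.

The parameters (\ref{par}) and the smallest $K$ allowed by (C) are exactly those of \cite[Proposition 4.2]{JN}. The bound (\ref{len}) gives more: for {\sl every} $\rho>\bar\rho$, the choice $\varkappa=\rho-\bar\rho$, $L=\lceil\log_2\frac{b_0-a_0}{2\varkappa}\rceil$ makes the estimate $(\rho,\epsilon)$-reliable under (C).

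\subsection{The original two-test procedure}\label{s:orig}
Proposition \ref{main} does not rely on this subsection. We include it so that the theorem of \cite{JN} is also covered for the very procedure used there, which we now recall.

In the notation of Section \ref{s:test}, let $\sigma$ be the spectral norm of the positive matrix $E=[\eta_{ij}^K]$, and let $g,h>0$ be its Perron--Frobenius singular vectors: $Eh=\sigma g$, $E^Tg=\sigma h$. Put $\sigma=0$ if $E$ has no entries. The {\sl shifted test} on $[a,b]$ is $\cT_{[a,b]}$ with the conditions $S_{ij}\ge0$ replaced by $S_{ij}\ge\ln(h_j/g_i)$.\footnote{This is the test defined in \cite[Section 4.1]{JN}. Its restatement in Section 4.3.2 of the arXiv text has two misprints: Argmin for Argmax, and the sign of the shift.} Call $[a,b]$ {\sl good} if $a<b$ and $\sigma\le\delta$.

Starting from $\Delta_0$, the procedure applies the following step to the current segment $[a,b]$ with midpoint $c$.
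\begin{enumerate}
\item If $f<c$ on $X$, keep the left half. If $f>c$ on $X$, keep the right half.
\item Otherwise, if $[a,c]$ or $[c,b]$ is not good, stop with $\bar\Delta=[a,b]$.
\item Otherwise choose, by a rule not involving the observations, $u\in[a,c)$ and $v\in(c,b]$ such that $[u,c]$, $[c,v]$ are good and $[u+\varkappa,c]$, $[c,v-\varkappa]$ are not. Run the shifted tests on $[u,c]$ and $[c,v]$. If they agree, keep the half they name. If not, stop with $\bar\Delta=[u,v]$.
\end{enumerate}
If $L$ steps pass without stopping, $\bar\Delta$ is the current segment. The estimate is the midpoint of $\bar\Delta$.

\begin{proposition}\label{orig}{\rm \cite[Proposition 4.2]{JN}}
For the two-test procedure,

{\rm (i)} for all $K$, $L$, $\varkappa$ and $x\in X$, we have $f(x)\in\bar\Delta$ with probability at least $1-\epsilon$;

{\rm (ii)} under {\rm (C)} and {\rm (\ref{par})}, the estimate is $(\rho,\epsilon)$-reliable.
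\end{proposition}
The proof in Section \ref{p:orig} combines the two lemmas with a condensed form of the fixed-trajectory argument of \cite{JN}.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{l:det}}\label{p:det}
Fix $\lambda\in M_1$. For $0<s<1$ let $\mu_s=(1-s)\mu+s\lambda\in M_1$ and $w_s=\sqrt{p_\nu/p_{\mu_s}}$. By maximality of $\eta$,
\[
\bE_{\mu_s}[w_s]=\bE_\nu[1/w_s]=H(\mu_s,\nu)\le\eta .
\]
By (\ref{cs}), $\eta^2\le\bE_\mu[w_s]\,\bE_\nu[1/w_s]$, whence $\bE_\mu[w_s]\ge\eta$. Since $\ln w_s\in\cF$, concavity yields
\[
\ln\eta\ \ge\ \ln\bE_{\mu_s}[w_s]\ \ge\ (1-s)\ln\eta+s\ln\bE_\lambda[w_s],
\]
that is, $\bE_\lambda[w_s]\le\eta$. Letting $s\to0$, we get $\bE_\lambda[\sqrt{p_\nu/p_\mu}]\le\eta$ by Fatou's lemma, and so $\bE_\lambda[\e^{-S}]\le\eta^K$ by independence. The second inequality follows by swapping $M_1$ and $M_2$. \qed

\subsection{Proof of Lemma \ref{l:test}}\label{p:test}
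\paragraph{1$^0$.} If $f(x)\ge b$, then $x$ lies in some $Z_i$, and the answer \dw\ requires $S_{ij}<0$ for this $i$ and some $j$. If $f(x)\le a$, then $x$ lies in some $Y_j$, and the answer \up\ requires $S_{ij}\ge0$ for this $j$ and some $i$. In either case there are at most $NI$ events. By Lemma \ref{l:det} and Markov's inequality, each has probability at most $\eta_{ij}^K\le\delta/(NI)$. This proves (a).

\paragraph{2$^0$.} Let $y,z\in X$ with $f(z)-f(y)>2\bar\rho$, and let $\widehat f$ be the estimate in (C). The event $G=\{\widehat f\ge\frac12[f(y)+f(z)]\}\subset\Omega^{\bar K}$ has probability at most $\epsilon$ under $y$ and at least $1-\epsilon$ under $z$. Put $r=\sqrt{(1-\epsilon)/\epsilon}>1$, and apply (\ref{cs}) to $\bar K$ observations, with $w=r$ on $G$ and $w=1/r$ off $G$. Both $\bE_{A(y)}[w]$ and $\bE_{A(z)}[1/w]$ are at most $\epsilon r+(1-\epsilon)/r=2\sqrt{\epsilon(1-\epsilon)}$. Hence, by (C),
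\[
H(A(y),A(z))^K\le[4\epsilon(1-\epsilon)]^{K/(2\bar K)}\le\frac{\epsilon}{2LNI}=\frac{\delta}{NI},
\]
which proves (b). \qed

\subsection{Proof of Proposition \ref{main}}\label{p:main}
\paragraph{1$^0$.} Fix $x\in X$ and put $\theta=f(x)$. The segments of {\sl level} $\ell$ are the $2^\ell$ equal parts of $\Delta_0$. Call such a segment $[a,b]$ {\sl valid} if $a\le\theta\le v(b)$. Then $\Delta_0$ is valid, and $\theta\in\bar\Delta$ means that the final segment is valid.

Call a segment of level at most $L$ {\sl critical} if it is valid but one of its halves is not. This notion does not involve the observations. If $\theta\notin\bar\Delta$, the search has passed from a critical segment, with midpoint $c$, to an invalid half. So either $\theta<c$ and $\cT_{[c,v(c)]}$ answered \up, or $\theta>v(c)$ and it answered \dw. In both cases this test erred.

A critical segment $[a,b]$ has $\theta\in[a,b)$ or $\theta\in(v(a),v(b)]$. Within one level the sets $[a,b)$ are disjoint, and so are the sets $(v(a),v(b)]$, because $v(\cdot)$ is nondecreasing. Thus each level has at most two critical segments. Levels $0$ and $1$ together also have at most two, since a segment and both of its halves cannot all be critical. In total there are at most $2+2(L-1)=2L$ critical segments. By Lemma \ref{l:test}(a), the probability of $\theta\notin\bar\Delta$ is at most $2L\delta=\epsilon$, which is (i).

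\paragraph{2$^0$.} Under (C), Lemma \ref{l:test}(b) gives $v(b)\le b+2\bar\rho+\varkappa$ for every $b$. The final segment has length $2^{-L-1}(b_0-a_0)$, and (\ref{len}) follows. With the parameters (\ref{par}) we get $|\bar\Delta|\le\rho+\rho$, so the midpoint of $\bar\Delta$ is $(\rho,\epsilon)$-reliable by (i). \qed

\subsection{Proof of Proposition \ref{orig}}\label{p:orig}
\paragraph{1$^0$.} For a shifted test, the argument of Section \ref{p:test}, item 1$^0$, bounds the error probability by $\sum_j\eta_{ij}^Kh_j/g_i=\sigma$ when $x\in Z_i$, and by $\sum_i\eta_{ij}^Kg_i/h_j=\sigma$ when $x\in Y_j$. On a good segment this is at most $\delta$.

Put $\theta=f(x)$. Let $\Delta_\ell$ be the left half of $\Delta_{\ell-1}$ if that half contains $\theta$, and the right half otherwise. Rule 3 attaches at most $2L$ fixed tests to $\Delta_0,\dots,\Delta_{L-1}$, and with probability at least $1-\epsilon$ none of them errs. On this event, consider a step applied to $\Delta_{\ell-1}$. Rule 1 leads to $\Delta_\ell$, and rule 2 outputs $\Delta_{\ell-1}\ni\theta$. In rule 3, two answers \up\ imply $\theta>c$ and two answers \dw\ imply $\theta<c$, so agreement leads to $\Delta_\ell$. Under disagreement, the answer \up\ implies $\theta>u$ and the answer \dw\ implies $\theta<v$. Thus the procedure follows the segments $\Delta_\ell$ until it outputs a segment containing $\theta$, which is (i).

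\paragraph{2$^0$.} Since $\sigma\le NI\max_{i,j}\eta_{ij}^K$, Lemma \ref{l:test}(b) shows that every segment longer than $2\bar\rho$ is good. Hence $|\bar\Delta|$ is at most $4\bar\rho$ under rule 2, at most $2(2\bar\rho+\varkappa)$ under rule 3, and equals $2^{-L}(b_0-a_0)$ after $L$ halvings. By (\ref{par}), each of these is at most $2\rho$, so (ii) follows from (i). \qed

\begin{thebibliography}{99}
\bibitem{Bir} L. Birg\'e. Sur un th\'eor\`eme de minimax et son application aux tests. {\em Probab. Math. Statist.} 3 (1984), 259--282.
\bibitem{CL} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. {\em Ann. Statist.} 32 (2004), 552--576.
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. {\em Ann. Statist.} 22 (1994), 238--270.
\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. {\em Ann. Statist.} 19 (1991), 633--667.
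\bibitem{GJN} A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. {\em Electron. J. Stat.} 9 (2015), 1645--1712. arXiv:1311.6765.
\bibitem{JN09} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. {\em Ann. Statist.} 37 (2009), 2278--2300.
\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355 (2018).
\bibitem{book} A. Juditsky and A. Nemirovski. {\em Statistical Inference via Convex Optimization.} Princeton University Press, 2020.
\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. {\em Ann. Statist.} 1 (1973), 38--53.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019).
\bibitem{RS} A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. {\em Ann. Statist.} 48 (2020), 2646--2670.
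\end{thebibliography}
\end{document}
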